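\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\half}{\tfrac{1}{2}}
\DeclareMathOperator{\artanh}{artanh}

\title{The Limits of Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive versions of Hedge have constant regret when the expected cumulative
losses of the best action and of all others diverge like $t^\beta$ for some
$\beta>1/2$. We determine how far this condition can be weakened for
independent losses, measuring regret against the action that is best in
expectation. For every concave rate of divergence and every worst-case
guarantee, two series decide whether constant regret is possible, and we find
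the optimal expected regret up to a factor $T^{o(1)}$. At the critical rate
$\alpha\sqrt t$, bounded expected regret is possible if and only if
$\alpha>2$. Its price is worst-case regret $\sqrt{T\ln T}$, with leading
constant exactly one, and a simple new algorithm attains this. In contrast,
Hedge with any learning rates, and every algorithm with worst-case regret
$O(\sqrt T)$, has expected regret $\Omega(\sqrt T)$ for all $\alpha$.
\end{abstract}

\section{Introduction}

In \emph{decision-theoretic online learning} \cite{FS97} an agent repeatedly
chooses a distribution over $K$ actions, observes a loss in $[0,1]$ for each
of them, and pays the average loss under its distribution. Its \emph{regret}
against an action is the amount by which its total loss exceeds that of the
action. The \emph{Hedge} algorithm, with a suitable learning rate, keeps the
regret after $T$ rounds of order $\sqrt{T\ln K}$ against all actions, and no
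algorithm can guarantee a smaller order \cite{CBL06}.

Van Erven, Gr\"unwald, Koolen and De Rooij \cite{AdaHedge} showed that this
guarantee is compatible with \emph{constant} regret on easy data. Their
algorithm AdaHedge has bounded regret if, after one of its restarts, the
cumulative losses diverge like $\alpha t^\beta$ with $\beta>1/2$. For
independent losses with a fixed gap between the means, they deduce regret
$O(K+\log(1/\delta))$ with probability $1-\delta$. The same exponent
$\beta>1/2$ is stated in \cite{FlipFlop} for the divergence of the
\emph{expected} cumulative losses. The case of a fixed gap is now well
understood: the optimal dependence on $K$ is logarithmic \cite{GSE14,MG19},
and there are extensions to Bernstein conditions \cite{KGE16} and corrupted
losses \cite{Amir20}. There are also algorithms that compete with
Follow-the-Leader \cite{FlipFlop,SMART} and with a wide range of learning
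rates \cite{LLR}. These results give sufficient conditions for constant regret.
We ask how much divergence is necessary.

The following example shows what is at stake. There are two actions, and in
each round exactly one of them gets loss $1$. For large $t$ this is the worse
action with probability $\half+\alpha/(4\sqrt t)$, so the expected cumulative
losses diverge like $\alpha\sqrt t$. The random fluctuations have the same
order, and hence the lead changes hands forever. Yet the better action can be
identified. If round $s$ is given weight $1/\sqrt s$, then the weighted
difference in loss has mean about $(\alpha/2)\ln t$ and standard deviation only
about $\sqrt{\ln t}$. To profit from this knowledge, the agent must stay with
the better action even while that action is behind, which is dangerous if the
losses turn out to be adversarial.

We show that these two difficulties, identifying the best action and staying
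with it, are the only ones. Suppose the expected cumulative losses diverge at a
concave rate $g(t)$, and the agent may have worst-case regret
$B(T)+O(\sqrt T)$. Then constant regret against the action that is best in
expectation is possible if and only if the squared increments of $g$ have an
infinite sum and $g+B$ passes a test of iterated-logarithm type
(Theorem~\ref{thm:constant}). We also find the optimal expected regret for
every pair $(g,B)$, up to a factor $T^{o(1)}$ (Theorem~\ref{thm:pseudo}). For
$g(t)=\alpha\sqrt t$ and $B(t)=\lambda\sqrt{t\ln t}$ it is
\begin{equation}\label{eq:exponent}
  T^{\gamma+o(1)},\qquad
  \gamma=\max\Big\{0,\ \frac12-\frac{\alpha^2}{8},\
                       \frac12-\frac{\lambda^2}{2}\Big\}.
\end{equation}
So the exponent $\beta>1/2$ is optimal for every algorithm that, like AdaHedge,
has worst-case regret $O(\sqrt T)$. The case $\beta=1/2$ can be reached by
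giving up a little in the worst case, and $\beta<1/2$ cannot be reached at all.
At $\beta=1/2$ the optimal high-probability bound grows like $K^{1/\alpha^2}$
in $K$ and like $\delta^{-4/\alpha^2}$ in $\delta$ (Theorem~\ref{thm:size}).
For regret against the \emph{empirically} best action nothing can be gained:
there the threshold is $\sqrt{2t\ln\ln t}$ for all algorithms
(Corollary~\ref{cor:hedge}).

The closest earlier trade-off is due to Even-Dar et al.\ \cite{EKMW08}, who
show that worst-case regret $O(\sqrt T)$ rules out constant regret against the
average action; see also \cite{Koolen13,SNL14}, where a fixed action is
favoured and the scale $\sqrt{T\ln T}$ appears as well. In those works the
favoured benchmark is given in advance and has to be matched on all loss
sequences. Here it has to be learned, and the lower bounds apply even though it
need only be matched on random losses for which it really is the best.

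\paragraph{Outline}
Section~\ref{sec:obstacles} describes the setting and the tools for our lower
bounds, and Section~\ref{sec:algorithm} introduces the algorithm. The general
results are in Section~\ref{sec:easy}. Section~\ref{sec:sqrt} sharpens them at
the critical rate. The main technical lemma is proved in
Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists open questions.
The remaining proofs are in the Additional Material.

\section{Two Obstacles to Constant Regret}\label{sec:obstacles}

\paragraph{Setting}
In round $t$ the agent chooses a probability vector $w_t$ on $\{1,\dots,K\}$
as a function of the past losses, and then observes $\ell_t\in[0,1]^K$. We write
\[
  L_T^k=\sum_{t\le T}\ell_t^k,\qquad
  R_T^k=\sum_{t\le T}w_t\cdot\ell_t-L_T^k,\qquad
  R_T=\max_k R_T^k .
\]
Except in Theorem~\ref{thm:size}, $K\ge2$ is fixed. An \emph{allowance} is a
nondecreasing function $B$ on $\{0,1,\dots\}$ with $B(0)=0$ whose increments
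tend to zero. An algorithm is \emph{$B$-safe} if, for some constant $C$, it has
$R_T\le B(T)+C\sqrt T$ for all $T$ and all losses. For example, AdaHedge is
$0$-safe. An algorithm \emph{respects the ranking} if
$L_{t-1}^k<L_{t-1}^{k'}$ implies $w_t^k\ge w_t^{k'}$. This covers
Follow-the-Leader, and Hedge, $w_t^k\propto\exp(-\eta_tL_{t-1}^k)$, with
arbitrary data-dependent learning rates $\eta_t\ge0$.

\paragraph{Rates of Divergence}
A \emph{rate} is an unbounded function $g$ on $\{0,1,\dots\}$ with $g(0)=0$
whose increments $\mu_t=g(t)-g(t-1)$ are nonincreasing and tend to zero. Its
\emph{information} is
\[
  I_t=\sum_{s\le t}\mu_s^2 .
\]
An \emph{instance} is a distribution under which the loss vectors are
independent. It belongs to $\D(g,c)$ if there is an action $k^*$ such that
\[
  \E[L_t^k-L_t^{k^*}]\ge g(t)-c
  \qquad\text{for all $t$ and all $k\ne k^*$.}
\]
Let $\D(g)=\bigcup_{c\ge0}\D(g,c)$ and $R_T^*=R_T^{k^*}$. Note that $k^*$ need
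not be the best action in every single round. An algorithm has \emph{constant
regret} on an instance if $\sup_TR_T^*<\infty$ almost surely. Equivalently, for
every $\delta>0$ some constant bounds all $R_T^*$ with probability $1-\delta$.
The expectation $\E[R_T^*]$ is called the \emph{pseudo-regret}. Asymptotic
notation may hide dependence on $K,g,B,c$ and the algorithm, but not on the
instance in $\D(g,c)$.

\paragraph{Coin Instances}
Most of our lower bounds use the example from the introduction. Let
$\xi_1,\xi_2,\ldots\in\{-1,1\}$ be independent, let $\ell_t^1=(1-\xi_t)/2$ and
$\ell_t^2=(1+\xi_t)/2$, and let any further actions always have loss $1$. Given
biases $\nu_t\in[0,1/4]$, let $P_+$, $P_-$ and $P_0$ be the instances under
which $\xi_t$ has mean $\nu_t$, $-\nu_t$ and $0$, respectively. The
\emph{canonical} biases are $\nu_t=\min\{\mu_t,1/4\}$. For these, and for any
larger ones, $P_+$ and $P_-$ belong to $\D(g,c_g)$, with $k^*=1$ and $k^*=2$,
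where $c_g=\sum_t\max\{\mu_t-1/4,0\}$.

Moving the weight of the further actions to action $2$ can only reduce the
regrets. So with $p_t=1-w_t^1$ and $X_t=\sum_{s\le t}\xi_s$ we may assume that
\[
  R_T^1=\sum_{t\le T}p_t\xi_t,\qquad R_T^2=R_T^1-X_T .
\]
If the original algorithm respects the ranking, then $p_t\ge\half$ whenever
$X_{t-1}<0$.

\begin{lemma}\label{lem:converge}
Under $P_+$ and under $P_0$, almost surely $R_T^1$ either is unbounded above or
converges to a finite limit. Under $P_0$, almost surely at least one of $R_T^1$
and $R_T^2$ is unbounded above.
\end{lemma}

\begin{proof}
Stopped when it first exceeds a positive integer $r$, the process $R^1_T$ is a
submartingale bounded above by $r+1$, so it converges. Taking the union over
$r$ gives the first claim. Under $P_0$ the same applies to $R_T^2$, while
$R_T^1-R_T^2=X_T$ does not converge.
\end{proof}

The first obstacle is that $P_+$ and $P_-$ may be hard to tell apart. For
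$\xi\in\{-1,1\}^t$, the identity
$1\pm\nu_s\xi_s=\sqrt{1-\nu_s^2}\,e^{\pm\xi_s\artanh\nu_s}$ gives
\begin{equation}\label{eq:overlap}
  \min\{P_+(\xi),P_-(\xi)\}
    =P_0(\xi)\,e^{-|Z_t|}\prod_{s\le t}\sqrt{1-\nu_s^2},
  \qquad Z_t=\sum_{s\le t}\xi_s\artanh\nu_s .
\end{equation}
Let the \emph{overlap} $\omega_t$ be the sum of \eqref{eq:overlap} over $\xi$.
It is nonincreasing in $t$. The second obstacle is that a safe algorithm has to
leave action $1$ when that action falls far behind. Each obstacle gives a lower
bound on the pseudo-regret.

\begin{lemma}\label{lem:obstacles}
(a) Every algorithm has $\E_+[R_T^1]+\E_-[R_T^2]\ge\sum_{s\le T}\nu_s\omega_s$.

(b) If $t\le T$ and $R_t^2\le W$ for all outcomes, then
\[
  \E_+[R_T^1]\ge t\,\big(\min_{s\le t}\nu_s\big)\,P_+(X_t\le-W-\sqrt t).
\]
\end{lemma}

\begin{proof}
We have $\E_+[R_T^1]=\sum_{s\le T}\nu_s\E_+[p_s]$ and
$\E_-[R_T^2]=\sum_{s\le T}\nu_s\E_-[1-p_s]$. Since
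$\E_+[p_s]+\E_-[1-p_s]\ge\omega_s$, part (a) follows. For (b), consider the
$P_+$-martingale $M_t=\sum_{s\le t}p_s(\xi_s-\nu_s)$. It satisfies
$M_t\le R_t^1\le W+X_t$, so
\[
  t\,P_+(X_t\le-W-\sqrt t)\le\E_+[M_t^2]\le\sum_{s\le t}\E_+[p_s].\qedhere
\]
\end{proof}

To apply part (b) we use a standard kind of moderate deviation bound, which is
proved in the Additional Material.

\begin{lemma}\label{lem:deviation}
There are absolute constants $n_0,C_0\ge0$ with the following property. Take
any $n\ge n_0$ rounds and any $z\le n^{1/6}$ such that, summing over these
rounds, $\sum\nu_s\le z\sqrt n$. Then
\[
  P_+\Big(\sum(\nu_s-\xi_s)\ge z\sqrt n\Big)\ge e^{-(z+C_0)^2/2}.
\]
\end{lemma}

\section{The Rebate Algorithm}\label{sec:algorithm}

Our algorithm treats the two obstacles separately. It guesses the best action
from \emph{weighted} cumulative losses, and in every round it grants the current
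guess a small rebate on its loss. The rebated losses are passed to a version of
Hedge that gives weight exactly zero to actions that are far behind. This
version uses the shifted entropy
\[
  \psi(w)=\sum_k\big(w^k+\tfrac1K\big)\ln\big(w^k+\tfrac1K\big).
\]
We write $e_k$ for the $k$-th unit vector.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Rebate}$(a,b)$. Requires weights $a_1\ge a_2\ge\dots>0$ and rebates
$b_t\in[0,1]$.

Set $\tilde L_0=0$. For $t=1,2,\dots$:
\begin{enumerate}
\item Play the probability vector $w_t$ that minimises
  $\eta_t\,w\cdot\tilde L_{t-1}+\psi(w)$, where $\eta_t=\sqrt{\ln(K)/t}$.
\item Observe $\ell_t$, and let the \emph{favourite} $f_t$ be an action that
  minimises $\sum_{s\le t}a_s\ell_s^k$.
\item Set $\tilde\ell_t=\ell_t-b_te_{f_t}$ and
  $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$.
\end{enumerate}
\end{minipage}}
\end{center}

The ingredients have precedents. The shifted entropy is familiar from
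competitive analysis \cite{BCN14}. Anderson and Leith \cite{AL19} use a biased
lazy subgradient method to settle on the best action. Sums with weights
$1/\sqrt s$ drive the mirror descent version of Hedge, where they are a
liability if the losses are corrupted \cite{Amir20}.

In the worst case, the rebates cost no more than their total
$\rho(T)=\sum_{t\le T}b_t$.

\begin{lemma}\label{lem:worst}
For all losses, Rebate has $R_T\le\rho(T)+4\sqrt{T\ln K}$.
\end{lemma}

\begin{proof}
The numbers $(w^k+1/K)/2$ form a probability vector. Hence $\psi$ varies by at
most $2\ln K$ on the simplex, and by Cauchy--Schwarz it is $\half$-strongly
convex for $\|\cdot\|_1$. For such a regulariser and nonincreasing $\eta_t$, the
standard bound for Follow-the-Regularised-Leader \cite{Orabona} states that the
regret on the losses $\tilde\ell_t\in[-1,1]^K$ is at most
\[
  \frac{\max\psi-\min\psi}{\eta_T}+\sum_{t\le T}\eta_t\|\tilde\ell_t\|_\infty^2
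  \le4\sqrt{T\ln K}.
\]
Undoing the rebates adds at most $\rho(T)$ to the loss of the agent and does not
decrease the loss of any action.
\end{proof}

Now fix an instance in $\D(g,c)$. Let $\sigma\in\{0,1,\dots,\infty\}$ be the
last round in which $f_t\ne k^*$. Thanks to the decreasing weights, a condition
on cumulative losses alone is enough to control $\sigma$.

\begin{lemma}\label{lem:favourite}
(a) If $a=\mu$, then $\Pr(\sigma\ge n)\le Ke^{c\mu_1-I_n/2}$ for all $n\ge1$.

(b) If $\sum_ta_t^2<\infty$ and $\sum_ta_t\mu_t=\infty$, then $\sigma<\infty$
almost surely.
\end{lemma}

\begin{proof}
For $k\ne k^*$ let $Y_t^k=\sum_{s\le t}a_s(\ell_s^k-\ell_s^{k^*})$. If $f_t=k$,
then $Y_t^k\le0$. Summation by parts gives
\begin{equation}\label{eq:abel}
  \E[Y_t^k]\ge\sum_{s<t}(a_s-a_{s+1})(g(s)-c)+a_t(g(t)-c)
   =\sum_{s\le t}a_s\mu_s-ca_1 .
\end{equation}
In case (a), $\exp(\E[Y_t^k]-Y_t^k-I_t/2)$ is a supermartingale by Hoeffding's
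lemma. If $Y_t^k\le0$ for some $t\ge n$, then it reaches $e^{I_n/2-c\mu_1}$.
Ville's maximal inequality and a union bound over $k$ give the claim. In case
(b), $Y_t^k-\E[Y_t^k]$ converges almost surely, while $\E[Y_t^k]\to\infty$.
\end{proof}

Once the favourite is right, the rebates add to the divergence of the losses.
Their task is to outweigh the noise
$S_t^k=\E[L_t^k-L_t^{k^*}]-(L_t^k-L_t^{k^*})$.

\begin{lemma}\label{lem:lock}
Let $t\ge1$. If $\sigma\le n$ and
\[
  S_t^k\le g(t)+\rho(t)-2\rho(n)-c-3\sqrt{t\ln K}
  \qquad\text{for all $k\ne k^*$,}
\]
then $w_{t+1}=e_{k^*}$.
\end{lemma}

\begin{proof}
By round $t$, action $k^*$ has received rebates of at least $\rho(t)-\rho(n)$,
and any other action $k$ of at most $\rho(n)$. So
$\tilde L_t^k-\tilde L_t^{k^*}\ge3\sqrt{t\ln K}\ge\ln(K+1)/\eta_{t+1}$. If
$w^k>0$, then moving weight from $k$ to $k^*$ changes the objective in step~1
at rate
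\[
  \ln\frac{w^{k^*}+1/K}{w^k+1/K}
  -\eta_{t+1}\big(\tilde L_t^k-\tilde L_t^{k^*}\big)<0,
\]
so $w$ is not the minimiser.
\end{proof}

The noise obeys, for all $z\ge0$ and $n\ge1$,
\begin{equation}\label{eq:maximal}
  \Pr\big(S_t^k>(z+2)\sqrt t\ \text{ for some }n\le t\le2n\big)\le2e^{-z^2/2}.
\end{equation}
To see this, cut $[n,2n]$ into $\lceil z+1\rceil$ equal intervals. On an
interval with right endpoint $u$ we have $(z+2)\sqrt t\ge(z+1)\sqrt u$, so by
Hoeffding's maximal inequality it contributes at most $e^{-(z+1)^2/2}$. Then use
$(z+2)e^{-z}\le2$.

\section{Easy Instances}\label{sec:easy}

Lemma~\ref{lem:lock} suggests that the allowance helps only through the sum
$g+B$. We compare this sum with the size of the noise by means of
\[
  z_j=\min_{2^j\le t<2^{j+1}}\frac{g(t)+B(t)}{\sqrt t},
\]
and consider the two conditions
\begin{gather}
  \sum_t\mu_t^2=\infty,\label{eq:identify}\\
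  \sum_je^{-(z_j+C)^2/2}<\infty\quad\text{for some $C\ge0$.}\label{eq:stay}
\end{gather}
The first is the condition in Kakutani's dichotomy \cite{Kakutani48}. The second
is a form of the integral test for the law of the iterated logarithm
\cite{Feller43} that ignores terms of order $\sqrt t$. It holds if eventually
$g(t)+B(t)\ge\sqrt{2t\ln\ln t}$, and fails if eventually
$g(t)+B(t)\le(1-\epsilon)\sqrt{2t\ln\ln t}$ for some $\epsilon>0$. Its necessity
will follow from the next lemma, which is proved in Section~\ref{sec:proof} and
requires no monotonicity of the $z_j$.

\begin{lemma}\label{lem:main}
Take the canonical biases. If, for some $C\ge0$, the event that
$X_t\ge-B(t)-C\sqrt t$ for all $t$ has positive probability under $P_+$, then
\eqref{eq:stay} holds.
\end{lemma}

\begin{theorem}\label{thm:constant}
Let $g$ be a rate and $B$ an allowance. There is a $B$-safe algorithm with
constant regret on every instance in $\D(g)$ if and only if both
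\eqref{eq:identify} and \eqref{eq:stay} hold. Condition~\eqref{eq:identify} is
necessary even without any requirement of safety.
\end{theorem}

\begin{proof}
Suppose both conditions hold. Run Rebate with $a=\mu$, and let $b_t$ be the
increments of $B(t)+C_1\sqrt t$, truncated at $1$, where $C_1=C+3+3\sqrt{\ln K}$.
Only finitely many increments are truncated, so
$\rho(t)=B(t)+C_1\sqrt t-O(1)$, and the algorithm is $B$-safe by
Lemma~\ref{lem:worst}. Lemma~\ref{lem:favourite}(a) gives $\sigma<\infty$ almost
surely. By \eqref{eq:maximal} with $z=z_j+C$ and the Borel--Cantelli lemma,
almost surely $S_t^k\le g(t)+B(t)+(C+2)\sqrt t$ for all $k\ne k^*$ and all large
$t$. Lemma~\ref{lem:lock} with $n=\sigma$ now shows that $w_t=e_{k^*}$ for all
large $t$, after which $R_T^*$ no longer changes.

Conversely, suppose an algorithm has constant regret on $P_+$ and $P_-$ for the
canonical biases. If $\sum_t\nu_t^2<\infty$, then by Kakutani's theorem $P_+$,
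$P_-$ and $P_0$ have the same null sets. Both $R_T^1$ and $R_T^2$ would then be
bounded above $P_0$-almost surely, contradicting Lemma~\ref{lem:converge}. This
proves \eqref{eq:identify}. By the same lemma $\inf_TR_T^1>-\infty$ almost
surely under $P_+$. If the algorithm is $B$-safe, then
\[
  X_t=R_t^1-R_t^2\ge\inf_TR_T^1-B(t)-O(\sqrt t),
\]
so Lemma~\ref{lem:main} applies with a large enough $C$.
\end{proof}

For example, constant regret is possible at the rate $\sqrt{t/\ln t}$, where the
divergence is negligible compared to the noise, but not at the rate
$\sqrt t/\ln t$. (Such formulas are to be adjusted for small $t$.) No tuning of
the learning rate comes close to this.

\begin{corollary}\label{cor:hedge}
Suppose \eqref{eq:stay} fails for $B=0$. Then on the instance $P_+\in\D(g)$ with
canonical biases, almost surely $\sup_TR_T^*=\infty$ for every algorithm that is
$0$-safe or respects the ranking, and almost surely $\sup_TR_T=\infty$ for every
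algorithm.
\end{corollary}

\begin{proof}
If one of these suprema is finite with positive probability, then $R_T^1$
converges on that event, by Lemma~\ref{lem:converge}. For a $0$-safe algorithm
this gives $X_t\ge-O(\sqrt t)$ as above. For an algorithm that respects the
ranking it gives $p_t\to0$, so that eventually $X_t\ge0$. If $\sup_TR_T<\infty$,
then $X_t=R_t^1-R_t^2$ is bounded below. Each case contradicts
Lemma~\ref{lem:main} with $B=0$.
\end{proof}

On the other hand, if eventually $g(t)\ge(1+\epsilon)\sqrt{2t\ln\ln t}$, then by
\eqref{eq:maximal} and Borel--Cantelli $k^*$ is eventually the only leader. In
that case $R_T=R_T^*$ for large $T$, and Follow-the-Leader has constant regret.
So $\sqrt{2t\ln\ln t}$ is the threshold both for Hedge and for $R_T$.

The algorithm in Theorem~\ref{thm:constant} uses $g$ to set its weights. This
knowledge can be almost, but not entirely, dispensed with.

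\begin{theorem}\label{thm:adapt}
Let $B(t)=\sqrt{2t\ln\ln t}$. For any countable family of rates that satisfy
\eqref{eq:identify}, a single $B$-safe algorithm has constant regret on $\D(g)$
for every $g$ in the family. No algorithm, safe or not, achieves this for all
rates that satisfy \eqref{eq:identify}.
\end{theorem}

For the pseudo-regret it also matters how quickly the two obstacles fade. The
slower of the two determines the answer.

\begin{theorem}\label{thm:pseudo}
Let $g$ be a rate, $B$ an allowance and $c\ge c_g$, and define
\[
  \Psi(T)=\max_{1\le t\le T}\ \sqrt t\,
  \exp\Big(-\frac12\min\Big\{I_t,\ \frac{(g(t)+B(t))^2}{t}\Big\}\Big).
\]
Every $B$-safe algorithm has $\sup_{\D(g,c)}\E[R_T^*]\ge\Psi(T)\,T^{-o(1)}$. With
$a=\mu$ and rebates that depend only on $B$ and $K$, Rebate is $B$-safe and has
$\sup_{\D(g,c)}\E[R_T^*]=O(\Psi(T)\ln^2T)$.
\end{theorem}

Both theorems are proved in the Additional Material.

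\section{Square-Root Divergence}\label{sec:sqrt}

We now return to $g(t)=\alpha\sqrt t$ with $\alpha>0$, for which
$\mu_t\ge\alpha/(2\sqrt t)$ and
\[
  I_t=\tfrac{\alpha^2}{4}\ln t+O(1).
\]
Substituting this into Theorem~\ref{thm:pseudo} yields \eqref{eq:exponent}.
Since the favourite is unaffected by scaling the weights, one algorithm attains
this exponent for all $\alpha$ at once. The next theorem settles the boundary
cases, and removes the factor $T^{o(1)}$ when safety is not required.

\begin{theorem}\label{thm:sqrt}
Let $g(t)=\alpha\sqrt t$ and $c\ge c_g$.
\begin{enumerate}
\item[(a)] There is an instance in $\D(g,c)$ on which every algorithm that is
  $0$-safe or respects the ranking has $\E[R_T^*]=\Omega(\sqrt T)$.
\item[(b)] The infimum over all algorithms of $\sup_{\D(g,c)}\E[R_T^*]$ is
  \[
    \Theta\Big(\frac{T^{1/2-\alpha^2/8}}{\sqrt{\ln T}}\Big)\ \text{ if }\alpha<2,
    \qquad\Theta\big(\sqrt{\ln T}\big)\ \text{ if }\alpha=2,
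    \qquad\Theta(1)\ \text{ if }\alpha>2 .
  \]
\item[(c)] There is an algorithm with worst-case regret
  $\lambda\sqrt{T\ln T}+O(\sqrt T)$ and with $\sup_T\E[R_T^*]<\infty$ on every
  instance in $\D(g,c)$ if and only if $\alpha>2$ and $\lambda\ge1$.
\end{enumerate}
\end{theorem}

With high probability, constant regret is possible for every $\alpha>0$, by
Theorem~\ref{thm:constant}. It remains to find the size of the constant. Let
$r(K,\delta)$ be the infimum of all $r\ge0$ for which some algorithm has
$\Pr(\sup_TR_T^*\le r)\ge1-\delta$ on every instance in $\D(g,c)$ with $K$
actions. For a fixed gap, the corresponding quantity is at most logarithmic in
$K$ and $1/\delta$ \cite{MG19}. At the critical rate it is polynomial in both.

\begin{theorem}\label{thm:size}
Let $g(t)=\alpha\sqrt t$ and $c\ge c_g$. Then
\begin{align*}
  r(K,\delta)&=K^{1/\alpha^2+o(1)}
    &&\text{as $K\to\infty$, for fixed $\delta\in(0,1)$,}\\
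  r(K,\delta)&=\delta^{-4/\alpha^2+o(1)}
    &&\text{as $\delta\to0$, for fixed $K$.}
\end{align*}
Both are attained by a version of Rebate that does not depend on $\delta$ and has
worst-case regret $O(\sqrt{T\ln(KT)})$, uniformly in $K$.
\end{theorem}

The proofs of these two theorems are also in the Additional Material.

\section{Proof of Lemma~\ref{lem:main}}\label{sec:proof}

Every dyadic block gives the noise a fresh chance to cross the boundary. We
bound the sum of these chances by looking at the time of the first crossing.

Work under $P_+$, and let $S_t=\sum_{s\le t}(\nu_s-\xi_s)\le g(t)-X_t$. Let
$\tau$ be the first $t$ with $S_t>g(t)+B(t)+C\sqrt t$. By assumption
$q=P_+(\tau=\infty)>0$. Let $t_j$ attain the minimum in the definition of $z_j$,
and put $u_j=\lfloor t_j/(z_j+2)\rfloor$ and $D=\sqrt{2/q}$.

By Chebyshev's inequality, the event $\{\tau>u_j,\ S_{u_j}>-D\sqrt{t_j}\}$ has
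probability at least $q/2$. It is independent of the event
$\{S_{t_j}-S_{u_j}\ge(z_j+C+D)\sqrt{t_j}\}$, whose probability we call $\pi_j$.
Together these events imply $u_j<\tau\le t_j$, so
\[
  P_+(u_j<\tau\le t_j)\ge q\pi_j/2 .
\]
If $u_j<\tau$, then $1/(z_j+2)<\tau/t_j$. As $2^j\le t_j<2^{j+1}$, we get
\[
  \sum_j\frac{\mathbf 1\{u_j<\tau\le t_j\}}{z_j+2}
  \le\sum_{j:\,t_j\ge\tau}\frac{\tau}{t_j}\le3 .
\]
Taking expectations gives
\begin{equation}\label{eq:chances}
  \sum_j\frac{\pi_j}{z_j+2}\le\frac6q .
\end{equation}

Next we bound $\pi_j$ from below. The number of rounds involved is
$n=t_j-u_j\ge t_j(z_j+1)/(z_j+2)$. Hence $n\ge2^{j-1}$ and
$\sqrt{t_j/n}\le1+1/(z_j+1)$, which implies
\[
  g(t_j)\le(z_j+C+D)\sqrt{t_j}\le(z_j+C')\sqrt n,\qquad C'=2(C+D)+1 .
\]
For all large $j$ with $z_j\le j$, Lemma~\ref{lem:deviation} therefore applies
with $z=z_j+C'$. Since $z_j+2\le e^{z_j+1}$, it yields
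\[
  \frac{\pi_j}{z_j+2}\ge\frac{e^{-(z_j+C'+C_0)^2/2}}{z_j+2}
  \ge e^{-(z_j+C'+C_0+2)^2/2}.
\]
By \eqref{eq:chances} the right-hand side is summable over these $j$. It is also
summable over the $j$ with $z_j>j$, which proves \eqref{eq:stay}.\qed

\section{Conclusion and Future Work}\label{sec:conclusion}

We have characterised the concave rates of divergence that permit constant
regret, together with the worst-case regret that has to be accepted in return.
Above $\sqrt{2t\ln\ln t}$ it is enough to follow the leader. Below it lies a
range of rates, including $\alpha\sqrt t$, in which constant regret is still
possible, but only for algorithms that overrule the cumulative losses and give up
worst-case regret $O(\sqrt T)$.

Several questions remain. Theorem~\ref{thm:pseudo} leaves a factor $T^{o(1)}$,
and we have an exact criterion for bounded pseudo-regret only in the case of
Theorem~\ref{thm:sqrt}. Our worst-case bounds are in terms of $T$, whereas those
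of AdaHedge are in terms of the loss of the best action. Finally, the critical
values $\alpha=2$ and $\lambda=1$ reflect the largest variance that losses in
$[0,1]$ can have. Weights and rebates that adapt to the observed variance might
do better when the actions are strongly correlated.

\begin{thebibliography}{99}
\bibitem{FS97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization
of on-line learning and an application to boosting. \emph{Journal of Computer and
System Sciences}, 55:119--139, 1997.
\bibitem{CBL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and
Games}. Cambridge University Press, 2006.
\bibitem{AdaHedge} T.~van Erven, P.~Gr\"unwald, W.~M. Koolen, and S.~de Rooij.
Adaptive Hedge. In \emph{NIPS}, 2011.
\bibitem{FlipFlop} S.~de Rooij, T.~van Erven, P.~Gr\"unwald, and W.~M. Koolen.
Follow the leader if you can, hedge if you must. \emph{Journal of Machine Learning
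Research}, 15:1281--1316, 2014. arXiv:1301.0534.
\bibitem{GSE14} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound
with excess losses. In \emph{COLT}, 2014.
\bibitem{MG19} J.~Mourtada and S.~Ga\"iffas. On the optimality of the Hedge
algorithm in the stochastic regime. \emph{Journal of Machine Learning Research},
20, 2019.
\bibitem{KGE16} W.~M. Koolen, P.~Gr\"unwald, and T.~van Erven. Combining
adversarial guarantees and stochastic fast rates in online learning. In
\emph{NIPS}, 2016.
\bibitem{Amir20} I.~Amir, I.~Attias, T.~Koren, R.~Livni, and Y.~Mansour.
Prediction with corrupted expert advice. In \emph{NeurIPS}, 2020.
\bibitem{SMART} S.~Banerjee, A.~Bhatt, and C.~L. Yu. The SMART approach to
instance-optimal online learning. arXiv:2402.17720, 2024.
\bibitem{LLR} W.~M. Koolen, T.~van Erven, and P.~Gr\"unwald. Learning the learning
rate for prediction with expert advice. In \emph{NIPS}, 2014.
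\bibitem{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the
best vs.\ regret to the average. \emph{Machine Learning}, 72:21--37, 2008.
\bibitem{Koolen13} W.~M. Koolen. The Pareto regret frontier. In \emph{NIPS}, 2013.
\bibitem{SNL14} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online
optimization. In \emph{NIPS}, 2014.
\bibitem{BCN14} N.~Buchbinder, S.~Chen, and J.~Naor. Competitive analysis via
regularization. In \emph{SODA}, 2014.
\bibitem{AL19} D.~Anderson and D.~J. Leith. Learning the best expert efficiently.
arXiv:1911.04307, 2019.
\bibitem{Orabona} F.~Orabona. \emph{Online Learning: A Modern Introduction Using
Convex Optimization}. arXiv:1912.13213.
\bibitem{Kakutani48} S.~Kakutani. On equivalence of infinite product measures.
\emph{Annals of Mathematics}, 49:214--224, 1948.
\bibitem{Feller43} W.~Feller. The general form of the so-called law of the iterated
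logarithm. \emph{Transactions of the AMS}, 54:373--402, 1943.
\bibitem{CBMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order
bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352,
2007.
\bibitem{Pinelis06} I.~Pinelis. On normal domination of (super)martingales.
\emph{Electronic Journal of Probability}, 11:1049--1070, 2006.
\end{thebibliography}

\appendix
\section{Additional Material}

\begin{proof}[Proof of Lemma~\ref{lem:deviation}]
Let $\theta=(z+2)/\sqrt n$, which is at most $1/4$ if $n_0$ is large. Let $Q$
give the $n$ coins means $\nu_s-\theta$. By Chebyshev's inequality, the event in
question has $Q$-probability at least $3/4$. Let $\Lambda=\ln(dQ/dP_+)$. By
Taylor's theorem, the Kullback--Leibler divergence between coins with means $x$
and $y$ is at most $\half(x-y)^2/(1-\max\{x^2,y^2\})$. Hence
\[
  \E_Q[\Lambda]\le\sum\frac{\theta^2}{2}\big(1+2\nu_s^2+2\theta^2\big)
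  \le\frac{(z+2)^2}{2}+\frac{z(z+2)^2}{\sqrt n}+\frac{(z+2)^4}{n}
  =\frac{(z+2)^2}{2}+O(1).
\]
The two possible values of each term of $\Lambda$ differ by
$2|\artanh\nu_s-\artanh(\nu_s-\theta)|\le4\theta$, so $\Lambda$ has standard
deviation at most $2(z+2)$. Thus $\Lambda\le\E_Q[\Lambda]+4(z+2)$ with
$Q$-probability at least $3/4$. The intersection of the two events has
$P_+$-probability at least $\half\exp(-\E_Q[\Lambda]-4(z+2))$, which gives the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let the $i$-th rate have increments $\mu_t^{(i)}$ and information $I_t^{(i)}$,
and set
\[
  a_t=\sum_{i\ge1}2^{-i}\frac{\mu_t^{(i)}}{1+I_t^{(i)}} .
\]
These weights are nonincreasing. For every rate,
$\sum_t\mu_t^2/(1+I_t)^2\le\int_0^\infty(1+x)^{-2}dx=1$, so $\sum_ta_t^2\le1$ by
the triangle inequality. Under \eqref{eq:identify} the Abel--Dini theorem gives
$\sum_t\mu_t^2/(1+I_t)=\infty$, so $\sum_ta_t\mu_t^{(i)}=\infty$ for all $i$.
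Moreover, for this $B$ condition \eqref{eq:stay} holds with $C=1$ whatever $g$
is. The first claim now follows as in Theorem~\ref{thm:constant}, using part (b)
of Lemma~\ref{lem:favourite} in place of part (a).

For the second claim we choose the rate at random. Let $d^i$ be the sequence
whose first $4^{i^2}$ terms equal $2^{-i^2}$ and whose other terms vanish. Then
$\langle d^i,d^{i'}\rangle=2^{-|i^2-(i')^2|}$, so
$A=\sum_{i\ne i'}\langle d^i,d^{i'}\rangle$ is finite. For $m=1,2,\dots$ draw
$i_m$ independently and uniformly from $\{2^m,\dots,2^{m+1}-1\}$, and let
$\nu=\epsilon\sum_md^{i_m}$ with $0<\epsilon\le1/4$. For every outcome, the
$\nu_t$ lie in $[0,1/4]$ and are the increments of a rate that satisfies
\eqref{eq:identify}.

Let $\bar P_\pm$ be the average of $P_\pm$ over $\nu$, and let $\nu'$ be an
independent copy of $\nu$. We have
$\langle\nu,\nu'\rangle\le\epsilon^2(A+\#\{m:i_m=i_m'\})$. So on the first $t$
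rounds
\[
  \E_0\Big[\Big(\frac{d\bar P_\pm}{dP_0}\Big)^2\Big]
  =\E\prod_{s\le t}(1+\nu_s\nu_s')
  \le\E\,e^{\langle\nu,\nu'\rangle}
  \le e^{\epsilon^2A}\prod_{m\ge1}\big(1+2^{-m}(e^{\epsilon^2}-1)\big).
\]
For small $\epsilon$ this is at most $3/2$, uniformly in $t$. By martingale
convergence in $L^2$, the measures $\bar P_\pm$ then have densities with respect
to $P_0$ on infinite sequences, with the same bound. By Cauchy--Schwarz, every
event of probability one under $\bar P_+$ or $\bar P_-$ has $P_0$-probability at
least $2/3$. For an algorithm with constant regret at all these rates, this
applies to both $\{\sup_TR_T^1<\infty\}$ and $\{\sup_TR_T^2<\infty\}$, which
contradicts Lemma~\ref{lem:converge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}]
\emph{Upper bound.} Let $B'(t)=\min\{B(t),\sqrt{t\ln t}\}$, which is again an
allowance. Let $b_t$ be the increments of $B'(t)+(5+3\sqrt{\ln K})\sqrt t$,
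truncated at $1$. The algorithm is $B$-safe by Lemma~\ref{lem:worst}.

Fix $T$. For each $j$ with $2^j<T$, consider the block of rounds $t$ with
$2^j\le t<\min\{2^{j+1},T\}$. Let $y_j$ be the minimum of $(g(t)+B'(t))/\sqrt t$
over this block, and let $U_j$ be the event that $w_{t+1}\ne e_{k^*}$ for some
$t$ in it. Put $n_j=\lceil2^j/(j+1)\rceil$. For $j$ larger than a constant,
$\rho(n_j)\le2^{j/2}$, and throughout the block the threshold in
Lemma~\ref{lem:lock} with $n=n_j$ is at least $(y_j+2)\sqrt t$. So by
Lemma~\ref{lem:favourite}(a) and \eqref{eq:maximal},
\[
  \Pr(U_j)=O\big(e^{-I_{n_j}/2}+e^{-y_j^2/2}\big).
\]
Let $N$ be the last round up to $T$ with $w_N\ne e_{k^*}$. Then $R_T^*=R_N^*$. If
$N-1$ lies in block $j$, then $U_j$ occurs and Lemma~\ref{lem:worst} gives
$R_N^*\le O(\sqrt{(j+1)2^j})$. Therefore
\begin{equation}\label{eq:blocks}
  \E[R_T^*]\le O(1)+O(1)\sum_{j:\,2^j<T}\sqrt{(j+1)2^j}\,
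  \big(e^{-I_{n_j}/2}+e^{-y_j^2/2}\big).
\end{equation}
Here $2^{j/2}e^{-I_{n_j}/2}\le\sqrt{j+1}\,\Psi(T)$. Also $2^{j/2}e^{-y_j^2/2}$ is
at most $\Psi(T)$ if $B'=B$ in the round that attains $y_j$, and at most $1$
otherwise. Since $\Psi(T)\ge\Psi(1)>0$, the bound is $O(\Psi(T)\ln^2T)$.

\emph{Lower bound.} By the first term in Lemma~\ref{lem:obstacles}(a), with the
canonical biases, the supremum is at least a positive constant. We may therefore
assume that $\Psi(T)$ exceeds any given constant. Let $t$ attain the maximum in
$\Psi(T)$, and let $m=\min\{I_t,(g(t)+B(t))^2/t\}$. Then $t$ is large and
$m\le\ln t$. Use the biases $\nu_s=\min\{1/4,\max\{\mu_s,t^{-1/2}\}\}$. They are
at least $t^{-1/2}$ and at least the canonical ones.

Suppose first that $m=I_t$. Then $\sum_{s\le t}\nu_s^2\le m+1$, and
$\sum_{s\le t}\nu_s^4\le1+\sum_{s\le t}\mu_s^4=o(\ln T)$ because $\mu_s\to0$ and
$I_t\le\ln T$. In \eqref{eq:overlap}, use $\ln(1-\nu^2)\ge-\nu^2-\nu^4$, Jensen's
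inequality and $\E_0|Z_t|\le2\sqrt{m+1}$ to obtain
$\omega_t\ge e^{-m/2}T^{-o(1)}$. By Lemma~\ref{lem:obstacles}(a), one of $P_\pm$
has pseudo-regret at least $\half\sqrt t\,\omega_t\ge\Psi(T)T^{-o(1)}$.

Suppose instead that $m=(g(t)+B(t))^2/t$. Let $W=B(t)+C\sqrt t$ be the worst-case
bound of the algorithm, and let $z=\sqrt m+C+2$. Since
$\sum_{s\le t}\nu_s\le g(t)+\sqrt t$, Lemma~\ref{lem:deviation} applies to the
first $t$ rounds, and its event implies $X_t\le-W-\sqrt t$. By
Lemma~\ref{lem:obstacles}(b),
\[
  \E_+[R_T^1]\ge\sqrt t\,e^{-(z+C_0)^2/2}\ge\Psi(T)\,e^{-O(\sqrt{\ln T})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
All lower bounds use the canonical biases, for which $\nu_t=\Theta(t^{-1/2})$ and
\begin{equation}\label{eq:canonical}
  \prod_{s\le t}\sqrt{1-\nu_s^2}=\Theta(t^{-\alpha^2/8}),\qquad
  \E_0[Z_t^2]=\Theta(\ln t),\qquad\sum_s\artanh^3\nu_s<\infty .
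\end{equation}

(a) For an algorithm with worst-case regret $\lambda\sqrt{T\ln T}+C\sqrt T$, apply
Lemma~\ref{lem:obstacles}(b) with $t=T$ and Lemma~\ref{lem:deviation} with
$z=\lambda\sqrt{\ln T}+\alpha+C+1$. This gives
\begin{equation}\label{eq:lambda}
  \E_+[R_T^1]=\Omega\Big(\sqrt T\,e^{-(\lambda\sqrt{\ln T}+O(1))^2/2}\Big),
\end{equation}
which is $\Omega(\sqrt T)$ for $\lambda=0$. If the algorithm respects the ranking,
then $\E_+[p_{t+1}]\ge\half P_+(X_t<0)=\Omega(1)$ by Lemma~\ref{lem:deviation}
with $z=\alpha+1$. Hence
$\E_+[R_T^1]=\sum_{t\le T}\nu_t\E_+[p_t]=\Omega(\sqrt T)$.

(b) By \eqref{eq:canonical} and the Berry--Esseen theorem, the distribution
function of $Z_t$ under $P_0$ is within $O((\ln t)^{-3/2})$ of that of a centred
normal variable with the same variance. So
$P_0(|Z_t|\le1)=\Omega(1/\sqrt{\ln t})$, and \eqref{eq:overlap} gives
$\omega_t=\Omega(t^{-\alpha^2/8}/\sqrt{\ln t})$. Summing in
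Lemma~\ref{lem:obstacles}(a) yields the three lower bounds.

For matching upper bounds we use Prod \cite{CBMS07} with a favoured action, as in
\cite{EKMW08,SNL14}, and let the prior depend on the strength of the evidence.
Play arbitrarily in the first four rounds, and restart after each round
$n=4,8,16,\dots$ as follows. Let $f$ minimise $\sum_{s\le n}\mu_s\ell_s^k$, and
let $m\ge0$ be its margin over the runner-up. Set $v^f=1$ and $v^k=e^{-2m}$ for
$k\ne f$. In rounds $n<t\le2n$, play $w_t\propto v$ and then multiply each $v^k$
by $1+(\ell_t^f-\ell_t^k)/\sqrt n$.

Let $r^k$ be the regret against $k$ on any initial part of this segment. Using
$1+x\le e^x$, and $1+x\ge e^{x-x^2}$ for $|x|\le\half$, we find that at the end
of this part
\[
  \sum_kv^k\le\big(1+(K-1)e^{-2m}\big)e^{-r^f/\sqrt n},\qquad
  v^f=1,\qquad v^k\ge e^{-2m-1+(r^k-r^f)/\sqrt n}.
\]
Hence $r^f\le Ke^{-2m}\sqrt n$ and $r^k\le(\ln K+1+2m)\sqrt n$. Let
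$Y=\min_{k\ne k^*}Y_n^k$, with $Y_n^k$ as in \eqref{eq:abel} for $a=\mu$. If
$f=k^*$ then $m=Y$, and otherwise $m\le-Y$. In both cases
\[
  r^{k^*}\le K\sqrt n\,\varphi(Y),\qquad
  \varphi(y)=\begin{cases}e^{-2y}&\text{if }y\ge0,\\1-2y&\text{if }y<0.\end{cases}
\]

Pinelis \cite{Pinelis06} shows that if independent centred variables take values
in intervals of lengths $2s_i$, then every one-sided tail probability of their sum
is at most $6$ times that of a centred normal variable with variance
$\sum_is_i^2$. With \eqref{eq:abel}, this gives
$\Pr(Y\le y)\le6K\Pr(G\le y)$ for all $y$, where $G$ is normal with mean
$I_n-c\mu_1$ and variance $I_n$. The density of $G$ is at most
$I_n^{-1/2}e^{y+c\mu_1-I_n/2}$. Since $\varphi$ decreases to zero and
$\int\varphi(y)e^y\,dy=4$, we obtain
\[
  \E[r^{k^*}]\le24K^2e^{c\mu_1}\sqrt{n/I_n}\;e^{-I_n/2}
  =O\big(n^{1/2-\alpha^2/8}/\sqrt{\ln n}\big).
\]
Summing over the powers of two below $T$ gives the three upper bounds.

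(c) If $\alpha\le2$, the pseudo-regret is unbounded on $P_+$ or on $P_-$ by the
proof of (b). If $\lambda<1$, it is unbounded on $P_+$ by \eqref{eq:lambda}. If
$\alpha>2$, use the algorithm of Theorem~\ref{thm:pseudo} with
$B(t)=\sqrt{t\ln t}$. Then $y_j=\alpha+\sqrt{j\ln2}$, so the $j$-th term of
\eqref{eq:blocks} is of order at most
\[
  (j+1)^{1/2+\alpha^2/8}\,2^{j(1/2-\alpha^2/8)}+\sqrt{j+1}\,e^{-\alpha\sqrt{j\ln2}},
\]
which is summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
In this proof implicit constants depend only on $\alpha$ and $c$, and
$\epsilon\in(0,1/3)$ is arbitrary but fixed.

\emph{Upper bounds.} Run Rebate with $a=\mu$ and
$b_t=\min\{1,A\sqrt{\ln(Kt)/t}\}$, where $A=2\alpha+10$. The $b_t$ are
nonincreasing, so $tb_t\le\rho(t)\le2A\sqrt{t\ln(Kt)}$, and the worst-case bound
follows from Lemma~\ref{lem:worst}. Take any $n$ with $n\ge A^2\ln(Kn)$ and
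$g(n)\ge c$. For $t\ge64n$ we have $\rho(t)-2\rho(n)\ge\frac A2\sqrt{t\ln(Kt)}$,
so the threshold in Lemma~\ref{lem:lock} is at least
$(\alpha+2)\sqrt{t\ln(Kt)}$. By Hoeffding's inequality it is exceeded for some
$k$ and some $t\ge64n$ with probability at most
$\sum_{t\ge64n}K(Kt)^{-2-\alpha^2/2}\le n^{-\alpha^2/2}$. Applying
Lemma~\ref{lem:worst} to the first $64n$ rounds, we conclude that
\begin{equation}\label{eq:size}
  \sup_TR_T^*\le O\big(\sqrt{n\ln(Kn)}\big)
  \quad\text{with probability at least }1-\Pr(\sigma\ge n)-n^{-\alpha^2/2}.
\end{equation}
For fixed $K$ and $\delta\to0$, Lemma~\ref{lem:favourite}(a) shows that $n$ of
order $(K/\delta)^{8/\alpha^2}$ suffices, which gives the bound in $\delta$.

For $K\to\infty$ we need a better bound on $\sigma$. Let
$N_t^k=\sum_{s\le t}\mu_s(\ell_s^k-\E[\ell_s^k])$, and let $n$ be so large that
$c\mu_1\le\epsilon I_n$. If $f_t=k\ne k^*$ for some $t\ge n$, then
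$N_t^{k^*}-N_t^k\ge(1-\epsilon)I_t$ by \eqref{eq:abel}. So either
$N_t^{k^*}\ge\epsilon I_t$ or $-N_t^k\ge(1-2\epsilon)I_t$. For every $\theta>0$
the processes $\exp(\pm4\theta N_t^k-2\theta^2I_t)$ are supermartingales. Ville's
inequality with $\theta=\epsilon$ and $\theta=1-2\epsilon$ gives
\[
  \Pr(\sigma\ge n)\le e^{-2\epsilon^2I_n}+Ke^{-2(1-2\epsilon)^2I_n}.
\]
This tends to zero for $n=\lceil K^{2/(\alpha^2(1-3\epsilon)^2)}\rceil$. As
$\epsilon$ is arbitrary, \eqref{eq:size} gives the bound in $K$.

\emph{Lower bound in $K$.} Suppose an algorithm guarantees $\sup_TR_T^*\le r$ with
probability $1-\delta$. Let $Q_0$ make all losses independent Bernoulli$(\half)$
variables, and let $Q_k$ lower the mean of $\ell_t^k$ by the canonical bias
$\nu_t$. Then $Q_k\in\D(g,c)$. Put
$n=\lfloor K^{2(1-2\epsilon)/\alpha^2}\rfloor$ and
$H=\sum_{t\le n}\nu_t\ge\alpha\sqrt n-c$. The events
$F_k=\{\sum_{t\le n}\nu_tw_t^k>H/2\}$ are disjoint, so $Q_0(F_k)\le1/K$ for some
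$k$. Under $Q_k$, the log-likelihood ratio $\Lambda=\ln(dQ_k/dQ_0)$ of the first
$n$ rounds has mean
\[
  \sum_{t\le n}\big(2\nu_t^2+O(\nu_t^4)\big)=(1-2\epsilon)\ln K+O(1)
\]
and variance $O(\ln K)$. Hence
$Q_k(F_k)\le K^{1-\epsilon}Q_0(F_k)+Q_k(\Lambda>(1-\epsilon)\ln K)=o(1)$.

Let $\tau$ be the first round with $R_t^k>r$, or $n$ if that is earlier. Under
$Q_k$, optional stopping gives
\[
  r+1\ge\E[R_\tau^k]=\E\Big[\sum_{t\le\tau}\nu_t(1-w_t^k)\Big]
  \ge\frac H2\big(1-\delta-Q_k(F_k)\big).
\]
So $r\ge K^{(1-2\epsilon)/\alpha^2-o(1)}$.

\emph{Lower bound in $\delta$.} With $r$ as before, use the coin instances with
canonical biases, and let $n=\lceil36^2(r+1)^2\rceil$. Let $F$ be the event that
neither $R_t^1$ nor $R_t^2$ exceeds $r$ in the first $n$ rounds. Let $\tau$ be the
first round in which one of them does, or $n$ if that is earlier. Under $P_0$, the
variables $r+1-R_\tau^1$ and $r+1-R_\tau^2$ are nonnegative with mean $r+1$, and
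on $F$ their sum is at least $|X_n|$. No value of $X_n$ has probability above
$1/\sqrt n$, so Markov's inequality gives
\[
  P_0(F)\le\tfrac14+P_0\big(|X_n|\le8(r+1)\big)
  \le\tfrac14+\frac{9(r+1)}{\sqrt n}\le\half .
\]
By Chebyshev's inequality, with $P_0$-probability at least $1/4$ the event $F$
fails and $|Z_n|\le2\sqrt{\E_0[Z_n^2]}$. Every outcome outside $F$ violates the
guarantee for $P_+$ or for $P_-$. So \eqref{eq:overlap} and \eqref{eq:canonical}
give
\[
  2\delta\ge\sum_{\xi\notin F}\min\{P_+(\xi),P_-(\xi)\}
  \ge n^{-\alpha^2/8}e^{-O(\sqrt{\ln n})}.
\]
As $\delta\to0$ this forces $n\ge\delta^{-8/\alpha^2+o(1)}$, and hence
$r\ge\delta^{-4/\alpha^2+o(1)}$.
\end{proof}

\end{document}
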